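# A SHORT PROOF OF THE CONVERGENCE RATE OF THE GENERALIZED REDUCED STEEPEST DESCENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Gabay and Luenberger on the rate of reduced steepest descent with a Lagrangian linesearch. The data are twice continuously differentiable, feasibility is restored exactly, and each search stops at its first local minimum. If the iterates converge to a local minimizer, with a fixed basis that is nonsingular there, the asymptotic ratio of successive errors in the objective is at most $((M-m)/(M+m))^2$. Here $m$ and $M>0$ are the extreme eigenvalues of the reduced Hessian of the Lagrangian. The proof rests on two exact invariances of the algorithm, which reduce the question to one step of steepest descent on a quadratic form.

**1. Introduction.** On a positive definite quadratic form whose Hessian has extreme eigenvalues $m$ and $M$, a step of steepest descent with exact linesearch multiplies the objective by at most

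$$q^2,\qquad q=\frac{M-m}{M+m}.$$

This estimate is due to Kantorovich [8]. Luenberger [9], [10] carried it over, asymptotically, to idealized methods that search along curves in a constraint surface. Methods on surfaces were developed further in [6] and [1, Chap. 4]. De Klerk, Glineur and Taylor [4] proved the bound at every step for smooth strongly convex functions without constraints; see also [13].

A practical method cannot follow a curve in the surface. The generalized reduced steepest descent (GRSD) method of Gabay and Luenberger [7] minimizes an approximate Lagrangian along a tangent line, returns to the surface by a modified Newton iteration, and applies Armijo's test [3]. Their main result [7, Theorem 2] says that this method retains the ratio $q^2$.

Their proof is the only one we know for this algorithm. It expands the implicit function defined by the constraints to second order, and matches the objective on the resulting curve with the Lagrangian on its tangent. It invokes Kantorovich's theorem on Newton's method for the restoration. It then expands the step size, the decrease and the error, and concludes with the Kantorovich inequality. The bound of [4] would handle the idealized method, but would still leave the tangent search, the restoration and the test to be analyzed.

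Our purpose is to remove these computations. The algorithm is unaffected when a fixed combination of the constraints is added to the objective, and it commutes with magnification about the solution. After the first operation, the second turns the problem in the limit into a quadratic program with linear constraints. It then suffices to observe that one iteration is continuous at that limit. No implicit function is expanded, no remainder is estimated, and neither result of Kantorovich is needed. The third derivatives and compact level sets used in [7] also drop out.

The individual devices are old. Passing to the Lagrangian and to a convergent subsequence of normalized errors is the usual way to prove second order sufficient conditions [5]. Normalized iterates of steepest descent on quadratics were studied in [2] and [12]. The comparison of an exact search with the fixed step $2/(M+m)$ is standard; see [11] for that step and [13] for the comparison. Our contribution is to apply the normalization to the problem data and to the whole iteration at once.

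Section 2 fixes the notation. Section 3 states the algorithm, proves the theorem, and explains why the linesearch must be understood locally.

**2. Notation.** Let $f:R^n\to R$ and $h:R^n\to R^s$, $s<n$, be twice continuously differentiable, and consider

$$\text{(P)}\qquad \text{Minimize } f(x)\quad\text{subject to } h(x)=0 .$$

Gradients and multipliers are row vectors, and norms are Euclidean. The Lagrangian is $l(x,\lambda)=f(x)+\lambda h(x)$, and $L(x,\lambda)$ is its Hessian in $x$. Convergence *in $C^2$* means uniform convergence on bounded sets of functions and their first two derivatives.

Fix a partition $x=(x_B,x_R)$ with $x_B\in R^s$, and write $\nabla h=[B,D]$ accordingly. At points where $B$ is invertible, put

$$\lambda=-\nabla_Bf\,B^{-1},\qquad T=\begin{bmatrix}-B^{-1}D\\ I\end{bmatrix},\qquad r=(\nabla f\,T)^\top,\qquad p=Tr. \tag{1}$$

The range of $T$ is the kernel of $\nabla h$.

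Throughout, $x^*$ is a local minimizer of (P) at which $B$ is invertible, and a star denotes evaluation at $x^*$ and $\lambda^*=\lambda(x^*)$. The standard necessary conditions [10] state that $\nabla_x l(x^*,\lambda^*)=0$ and that

$$A=T^{*\top}L^*T^*$$

is positive semidefinite. Let $m$ and $M$ be the smallest and largest eigenvalues of $A$. We assume $M>0$, so that $q=(M-m)/(M+m)$ is defined.

**3. The generalized reduced steepest descent method.**

**3.1. The algorithm.** Choose $\sigma\in(0,\frac12)$ and $\rho_1,\rho_2\in(0,1)$. One iteration from a feasible point $x$ runs as follows.

GRSD ALGORITHM [7].

*Step* 1. Compute $\lambda$, $r$, $p$ at $x$ from (1). Stop if $r=0$.

*Step* 2 (search). Let $\alpha$ be the first positive local minimizer of
$$g(\theta)=l(x-\theta p,\lambda),$$
and set $\theta=\alpha$.

*Step* 3 (restoration). Starting from $(x-\theta p)_B$, iterate the map
$$N(w)=w-B(x)^{-1}h(w,\,x_R-\theta r).$$
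If the iterates converge to $\hat w$, form the feasible point $\hat x=(\hat w,\,x_R-\theta r)$. Otherwise multiply $\theta$ by $\rho_1$ and repeat this step.

*Step* 4 (test). If $f(\hat x)\le f(x)-\sigma\theta\|r\|^2$, take $\hat x$ as the next iterate. Otherwise multiply $\theta$ by $\rho_2$ and return to Step 3.

We call the iteration *direct* if the first trial $\theta=\alpha$ is accepted.

This description makes explicit three conventions on which the proof in [7] also relies. The partition is fixed. The iterates are exactly feasible, so the restoration tolerance is zero. The search finds the nearby minimum of $g$. We return to the last convention in § 3.5.

**3.2. The quadratic model.** Suppose $m>0$, and apply the algorithm to

$$\text{Minimize } \bar f(y)=\tfrac12\,y^\top L^*y\quad\text{subject to } \bar h(y)=\nabla h(x^*)\,y=0 .$$

A nonzero feasible point has the form $y=T^*z$ with $z\ne0$, and there $r=Az$ and $p=T^*Az$. The whole search line is feasible, so

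$$g(\theta)=\bar f(y-\theta p)=\tfrac12\,(z-\theta Az)^\top A\,(z-\theta Az).$$

This is a strictly convex parabola with $g(0)>0$ and $g'(0)=-\|r\|^2<0$. Its minimizer $a$ is therefore positive, and

$$g(a)=g(0)-\tfrac12\,a\|r\|^2. \tag{2}$$

For $\tau=2/(M+m)$, the eigenvalues of $I-\tau A$ lie in $[-q,q]$. Diagonalizing $A$ gives

$$g(a)\le g(\tau)\le q^2g(0). \tag{3}$$

Finally, since $\bar h$ is linear, the restoration map for $\theta=a$ is the *constant* map with value $(y-ap)_B$.

**3.3. Two invariances.** The following facts are read off from (1) and Steps 1–4.

(a) *Replacing $f$ by $f+\mu h$, for a constant row vector $\mu$, does not change the iterates.* Indeed, $\lambda$ becomes $\lambda-\mu$, so the function $l(\cdot,\lambda)$ is unchanged. So are $r$ and $p$, because $\nabla h\,T=0$. Step 3 does not involve $f$, and Step 4 evaluates it only where $h=0$.

(b) *For $t>0$ put*
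$$f_t(y)=t^{-2}f(ty),\qquad h_t(y)=t^{-1}h(ty).$$
*If the iteration for $(f,h)$ takes $x$ to $x^+$, then the iteration for $(f_t,h_t)$ takes $x/t$ to $x^+/t$, with the same trial values of $\theta$.* Indeed, $B$, $D$ and $T$ are unchanged. The vectors $\lambda$, $r$, $p$ and the restoration iterates are divided by $t$. The function $g$ and both sides of the test are divided by $t^2$.

**3.4. Convergence properties.** We first show that one iteration is continuous at the model.

PROPOSITION 1. *Suppose $m>0$. Let $(f_j,h_j)\to(\bar f,\bar h)$ in $C^2$, let $h_j(y_j)=0$, and let $y_j\to y\neq0$. Then for large $j$ the iteration for $(f_j,h_j)$ from $y_j$ is direct, and its result tends to the point $y-ap$ of § 3.2.*

*Proof.* The point $y$ is feasible for the model. A subscript $j$ marks the quantities computed for the $j$th problem. By (1), $B_j^{-1},\lambda_j,r_j,p_j$ tend to their values for the model at $y$. Hence $g_j\to g$ in $C^2$.

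*Search.* For large $j$, the derivative $g_j'$ is strictly increasing on $[0,2a]$ and changes sign there, as $g'$ does. Its zero is $\alpha_j$, and $\alpha_j\to a$.

*Restoration.* Let $K$ be the closed unit ball centered at $\bar w=(y-ap)_B$. For $\theta=\alpha_j$, the maps $N_j$ tend uniformly on $K$ to the constant $\bar w$, and their derivatives tend uniformly to zero. The starting points also tend to $\bar w$. For large $j$, therefore, $N_j$ is a contraction of $K$ into itself and the iteration starts in $K$. It converges to the fixed point $\hat w_j$, and $\hat w_j=N_j(\hat w_j)\to\bar w$. Thus the restored point $\hat y_j$ tends to $y-ap$.

*Test.* By (2),
$$f_j(\hat y_j)-f_j(y_j)+\sigma\alpha_j\|r_j\|^2\ \longrightarrow\ (\sigma-\tfrac12)\,a\|r\|^2<0,$$
so $\hat y_j$ is accepted for large $j$. □

THEOREM 1 (Local rate of convergence). *Under the assumptions of § 2, let $\{x^k\}$ be an infinite sequence generated by the algorithm of § 3.1 and converging to $x^*$. Then*

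$$\limsup_{k\to\infty}\frac{f(x^{k+1})-f(x^*)}{f(x^k)-f(x^*)}\le\left(\frac{M-m}{M+m}\right)^2. \tag{4}$$

*If $m>0$, then moreover all but finitely many iterations are direct, and $\limsup_{k}\|x^k-x^*\|^{1/k}\le q<1$.*

*Proof.* By Step 4, $f(x^k)$ decreases strictly to $f(x^*)$. Hence $x^k\ne x^*$ and the quotients in (4) lie in $(0,1)$. This settles the case $m=0$, where $q=1$.

Let $m>0$. Translate so that $x^*=0$ and $f(0)=0$, and use (a) to replace $f$ by $f+\lambda^*h$. Now $\nabla f(0)=0$, and the Hessian of $f$ at $0$ is $L^*$. It follows that

$$(f_t,h_t)\to(\bar f,\bar h)\quad\text{in } C^2\text{ as }t\to0.$$

Indeed, the values and first derivatives agree at the origin, while the second derivatives $\nabla^2f(ty)$ and $t\nabla^2h(ty)$ tend to $L^*$ and $0$ uniformly for bounded $y$.

Put $t_k=\|x^k\|$. Every subsequence has a further subsequence along which $x^k/t_k$ tends to a unit vector $y$. Along it, apply Proposition 1 to the problems $(f_{t_k},h_{t_k})$ and the points $x^k/t_k$. By (b), the $k$th iteration is eventually direct and $x^{k+1}/t_k\to y-ap$. Hence, by (3),

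$$\frac{f(x^{k+1})}{f(x^k)}=\frac{f_{t_k}(x^{k+1}/t_k)}{f_{t_k}(x^k/t_k)}\ \longrightarrow\ \frac{g(a)}{g(0)}\le q^2 .$$

Since the first subsequence was arbitrary, (4) holds and only finitely many iterations fail to be direct.

Along the same subsequences, $f(x^k)/\|x^k\|^2\to\bar f(y)\ge c$, where $c>0$ is the minimum of $\bar f$ over the feasible unit vectors of the model. Thus $\|x^k\|^2\le 2f(x^k)/c$ for large $k$, and the last assertion follows from (4). □

The constant in (4) cannot be lowered. For $0<m<M$, start the model at $z=e/m+e'/M$, where $e$ and $e'$ are unit eigenvectors of $A$ for $m$ and $M$. Every step then has length $\tau$ and gives equality in (3); this is the classical example [4, Example 1.3].

**3.5. Comparison with other choices of the minimum.** This subsection is not needed for Theorem 1. The Lagrangian step is written in [7] as an Argmin and described there as a local minimum. We check that Step 2 covers every local reading of this rule, and that the unrestricted global reading would make the theorem false.

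Suppose $m>0$, and let $x^k\to x^*$ be generated with any choice of local minimizers $\alpha_k$ such that $\alpha_kp^k\to0$. For large $k$, the matrix
$$T(x^k)^\top L(x^k-\theta p^k,\lambda^k)\,T(x^k)$$
is close to $A$ for all $\theta\in[0,\alpha_k]$. So $g$ is strictly convex on that interval, and $\alpha_k$ is its first local minimizer. Theorem 1 then applies to the tail of the sequence.

For the global reading, take $x=(u,v)$ with $u$ basic, and

$$h=u-v^2,\qquad f=\tfrac12v^2+h^4-2h^2,\qquad \sigma=\tfrac14,\qquad \rho_2=\tfrac9{10}.$$

Here $x^*=0$ and $m=M=1$, so $q=0$. At a feasible point, $\lambda=0$, $r=v$, and

$$g(\theta)=\tfrac12v^2(1-\theta)^2+(\theta v)^8-2(\theta v)^4 .$$

If $0<|v|\le\frac13$, then $g(1/|v|)<-\frac12$. A global minimizer $\alpha$ therefore satisfies $2(\alpha v)^4>\frac12$, whence $\alpha>\frac32$. Restoration succeeds in one step, and the test reads $\theta\le\frac32$. The accepted $\theta$ thus lies in $(1.35,\,1.5]$, and $v$ is multiplied by $1-\theta$. The iterates converge to $x^*$, but every quotient in (4) exceeds $0.35^2$. Blending $f$ with $\|x\|^2$ outside a large ball makes the third derivatives globally bounded, as assumed in [7], without changing the iterates.

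**4. Conclusion.** Near a solution with positive definite reduced Hessian, the GRSD method is, after normalization, steepest descent on a quadratic form. The acceptance of the first trial step, the success of the restoration and the rate all follow from this one limit. The argument also shows why the Lagrangian is the right function to search: a search on $f$ itself along the tangent line does not have invariance (a), and that invariance is what allows the magnified problems to converge.
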